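\documentclass[abstract=on]{scrartcl}
\setkomafont{sectioning}{\normalfont\bfseries}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ex}{Example}

\DeclareMathOperator{\im}{Im}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cxx}{\mathbf{x}^{\widehat{\mathrm{II}}}}
\newcommand{\cx}{x^{\widehat{\mathrm{II}}}}
\newcommand{\jj}{^{(j)}}
\newcommand{\jjj}{^{(j+1)}}
\newcommand{\OO}{\mathcal{O}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\begin{document}
\title{A Short Proof of the Sparse Fast DCT Theorem for Vectors with One-block Support}
\author{Claude}
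\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the following result of Bittens and Plonka. Let $N$ be a power of two, and let $\x\in\RR^N$ vanish outside a cyclic interval of unknown length $m<N$. Assume that no nonzero entry of the reflected extension of $\x$ cancels under periodization, as is the case for nonnegative $\x$. Then $\x$ can be recovered deterministically from $\OO\left(m\log\frac{2N}{m}\right)$ exact samples of its DCT-II with $\OO\left(m\log(2m)\log\frac{2N}{m}\right)$ arithmetic operations.

Our algorithm repeats a single step and never locates a support block. In each step one short FFT yields complex numbers that each involve at most two real unknowns, and the real and imaginary parts determine both.
\end{abstract}

\noindent\textbf{Keywords.}\quad discrete cosine transform, deterministic sparse FFT, one-block support, periodization, aliasing\\
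\textbf{AMS Subject Classification.}\quad 65T50, 42A38, 65Y20

\section{Introduction}

A vector whose nonzero entries lie in a short interval can often be reconstructed from a small part of its Fourier transform, at a cost far below that of a full FFT. For vectors of length $N=2^k$, Plonka and Wannenwetsch obtained deterministic algorithms of this kind, first for a known support length $m$ \cite{PW1} and then for nonnegative vectors with unknown $m$ \cite{PW2}. The second algorithm computes periodizations of length $1,2,4,\dotsc$ in turn. The same scheme recovers general $m$-sparse vectors in $\OO(m^2\log N)$ operations if no entries cancel, see \cite{PWCL,PvW}.

Bittens and Plonka \cite{BP1} carried the scheme over to the discrete cosine transform of type II (DCT-II). Here the vector to be periodized has two support blocks, which may overlap or wrap around the boundary. Their proof classifies the supports of consecutive periodizations into five cases, develops two reconstruction procedures, and adds a detection rule for each case. A later algorithm by the same authors \cite{BP2} uses only real arithmetic and a different, simpler non-cancellation condition. It needs an a priori bound on $m$ and excludes wrapped supports, so it does not imply the earlier result.

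\medskip
In this paper we prove the bounds of \cite[Theorems 5.1 and 5.2]{BP1}, under the same hypotheses, for a simpler algorithm. We let the two blocks collide instead of keeping track of their positions. Modulo a power of two that is at least $m$, each block meets a residue class at most once, so each output of a suitable short FFT contains at most two unknowns. These unknowns are real, and one complex equation suffices to find them. The classification of supports, the second procedure and the detection rules all become unnecessary.

The ingredients have precedents. The iteration and the choice of samples are those of \cite{PW2} and \cite[Theorem 4.1]{BP1}, and working with the exact set of nonzero positions follows \cite{PWCL}. Collisions in a residue class are resolved from several shifted FFTs in \cite{HLP} and, for known supports, in \cite{PSO1,PSO2}. Extracting two real numbers from one complex number is familiar from FFTs for real data \cite{SJHB}. Our contribution is to combine these ideas into one step that covers every configuration of the two blocks.

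\subsection{Notation and Problem Statement}

Throughout, $N=2^{J-1}$ with $J\geq2$. A vector $\x=(x_l)_{l=0}^{N-1}\in\RR^N$ has a \emph{one-block support of length} $m$, where $1\leq m<N$, if it vanishes outside a set
\[
 B=\{(\mu+r)\bmod N: 0\leq r<m\}.
\]
The block $B$ may wrap around the boundary and may contain zeros of $\x$. The \emph{reflected extension} of $\x$ is
\[
 \y\coloneqq(x_0,\dotsc,x_{N-1},x_{N-1},\dotsc,x_0)^T\in\RR^{2N}.
\]
For $0\leq j\leq J$ we define the \emph{periodization} $\y\jj\in\RR^{2^j}$ and its set of nonzero positions by
\[
 y\jj_k\coloneqq\sum_{l\equiv k\ (\mathrm{mod}\ 2^j)}y_l\quad(0\leq k<2^j),
 \qquad S\jj\coloneqq\left\{k:y\jj_k\neq0\right\}.
\]
In particular $\y^{(J)}=\y$. The \emph{non-cancellation condition} of \cite{BP1} reads
\begin{equation}\label{eq:nc}
 y_l\neq0\quad\Longrightarrow\quad l\bmod 2^j\in S\jj\qquad\text{for all } l \text{ and all } j\in\{0,\dotsc,J\}.
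\end{equation}
It holds whenever the nonzero entries of $\x$ have the same sign.

Let $\omega_n\coloneqq e^{-2\pi i/n}$ and $\F_n\coloneqq(\omega_n^{kl})_{k,l=0}^{n-1}$. The DFT of $\y$ is $\widehat{\y}\coloneqq\F_{2N}\y$, and the DCT-II $\cxx$ of $\x$ has the entries
\[
 \cx_k\coloneqq\sqrt{\frac2N}\,\varepsilon_k\sum_{l=0}^{N-1}x_l\cos\frac{k(2l+1)\pi}{2N},\qquad 0\leq k<N,
\]
with $\varepsilon_0\coloneqq1/\sqrt2$ and $\varepsilon_k\coloneqq1$ for $k>0$. The task is to compute $\x$ from few entries of $\cxx$, without knowing $\mu$ or $m$.

As in the theorems of \cite{BP1}, data and arithmetic are exact. Arithmetic and index operations, comparisons, reading a sample, and evaluating a square root or a root of unity have unit cost. The periodizations and the output are stored as lists of their nonzero entries with their indices. We write $\log(2m)$ in place of $\log m$ in order to include $m=1$. The only result we use without proof is the radix-2 FFT \cite{CT}: if $L$ is a power of two, then $\F_L^{-1}$ can be applied to a vector in $\OO(L\log(2L))$ operations.

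\subsection{Outline of the Paper}

Section~\ref{sec:dct} reduces the problem to recovering $\y$ from $\widehat{\y}$. Section~\ref{sec:support} contains the one fact about supports that we need, and Section~\ref{sec:step} shows how to pass from $\y\jj$ to $\y\jjj$. In Section~\ref{sec:alg} we state the algorithm and add up its costs.

\section{From the DCT-II to the DFT}\label{sec:dct}

The following relation is classical, see \cite{RY}.

\begin{lem}\label{lem:dct}
Let $\y$ be the reflected extension of $\x\in\RR^N$. Each entry of $\widehat{\y}$ can be computed from at most one entry of $\cxx$ in $\OO(1)$ operations.
\end{lem}

\begin{proof}
Since $y_l=y_{2N-1-l}=x_l$ for $0\leq l<N$, we have
\[
 \widehat{y}_k=\sum_{l=0}^{N-1}x_l\left(\omega_{2N}^{kl}+\omega_{2N}^{-k(l+1)}\right)=2\,\omega_{4N}^{-k}\,c_k,
 \qquad c_k\coloneqq\sum_{l=0}^{N-1}x_l\cos\frac{k(2l+1)\pi}{2N}.
\]
Here $c_k=\sqrt{N/2}\;\cx_k/\varepsilon_k$ for $k<N$, $c_N=0$, and $c_k=-c_{2N-k}$ for $N<k<2N$.
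\end{proof}

\section{A Support Property of the Periodized Vectors}\label{sec:support}

We call a power of two $L$ \emph{admissible} for a set of integers if no three elements of the set are congruent modulo $L$. Such a set has at most $2L$ elements.

\begin{lem}\label{lem:support}
Let $\x\in\RR^N$ have a one-block support of length $m<N$, let $\y$ be its reflected extension, and set $M\coloneqq2^{\lceil\log_2m\rceil}$. Then $\min\{2^j,M\}$ is admissible for $S\jj$ for every $j\in\{0,\dotsc,J\}$.
\end{lem}

\begin{proof}
If $2^j\leq M$, the claim is clear, since $S\jj\subset\{0,\dotsc,2^j-1\}$. Otherwise $M$ divides $2^j$. As $M$ also divides $N$, the $m\leq M$ elements of $B$ are pairwise incongruent modulo $M$, and so are the elements of $B'\coloneqq\{2N-1-l:l\in B\}$. Every element of $S\jj$ is the residue modulo $2^j$ of an index $l$ with $y_l\neq0$, hence of an index in $B\cup B'$. Three elements of $S\jj$ that are congruent modulo $M$ would therefore give three distinct congruent indices in $B\cup B'$. Two of them would lie in $B$, or two in $B'$, which is impossible.
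\end{proof}

\section{One Iterative Sparse DFT Procedure}\label{sec:step}

\begin{thm}\label{thm:step}
Let $\y\in\RR^{2N}$ satisfy \eqref{eq:nc}, let $0\leq j<J$, and let $L\leq2^j$ be admissible for $S\jj$. Then $\y\jjj$ can be computed from $\y\jj$ and $L$ entries of $\widehat{\y}$ in $\OO(L\log(2L))$ operations.
\end{thm}

\begin{proof}
Put $n\coloneqq2^j$, $\zeta\coloneqq\omega_{2n}$ and $d_k\coloneqq y\jjj_k-y\jjj_{k+n}\in\RR$ for $0\leq k<n$. Since $y\jj_k=y\jjj_k+y\jjj_{k+n}$, we have
\begin{equation}\label{eq:update}
 y\jjj_k=\tfrac12\left(y\jj_k+d_k\right),\qquad y\jjj_{k+n}=\tfrac12\left(y\jj_k-d_k\right).
\end{equation}
If $k\notin S\jj$, then \eqref{eq:nc} gives $y_l=0$ for all $l\equiv k\pmod n$, so $y\jjj_k=y\jjj_{k+n}=d_k=0$. It remains to find $d_k$ for the at most $2L$ indices $k\in S\jj$.

For $0\leq p<L$ let $q_p\coloneqq N/n+2Np/L$, an integer in $\{0,\dotsc,2N-1\}$. The number $z\coloneqq\omega_{2N}^{q_p}=\zeta\omega_L^p$ satisfies $z^n=-1$, because $L$ divides $n$. Hence
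\[
 \widehat{y}_{q_p}=\sum_{l=0}^{2N-1}y_lz^l=\sum_{k=0}^{n-1}d_kz^k=\sum_{r=0}^{L-1}\omega_L^{pr}w_r,
 \qquad\text{where}\quad
 w_r\coloneqq\sum_{\substack{k\in S\jj\\ k\equiv r\ (\mathrm{mod}\ L)}}d_k\zeta^k.
\]
One inverse FFT of length $L$ thus yields $w_0,\dotsc,w_{L-1}$.

By admissibility, each $w_r$ has at most two terms. If $w_r=d_a\zeta^a+d_b\zeta^b$ with $a\neq b$, we multiply by $\zeta^{-b}$ and take imaginary parts, which removes the real number $d_b$. For $a\in S\jj$ and $r=a\bmod L$ we obtain
\begin{equation}\label{eq:solve}
 d_a=\begin{cases}
  w_r\zeta^{-a}&\text{if $a$ is the only element of $S\jj$ in its class modulo $L$},\\[1ex]
  \dfrac{\im\left(w_r\zeta^{-b}\right)}{\im\left(\zeta^{a-b}\right)}&\text{if $b$ is the other element of $S\jj$ in this class}.
 \end{cases}
\end{equation}
The denominator equals $-\sin(\pi(a-b)/n)$, which is nonzero since $0<|a-b|<n$. Distributing $S\jj$ into its classes, evaluating \eqref{eq:solve} and \eqref{eq:update}, and discarding zero entries takes $\OO(L)$ operations.
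\end{proof}

\section{The Sparse FFT and the Sparse Fast DCT}\label{sec:alg}

\subsection{The Sparse FFT}

Algorithm~\ref{alg:fft} applies Theorem~\ref{thm:step} on each level, with the smallest admissible $L$. This number is read off from $S\jj$, so $m$ is never needed.

\begin{algorithm}[ht]
\caption{Sparse FFT with Collisions of at Most Two Entries}\label{alg:fft}
\begin{algorithmic}[1]
\Require Access to the entries of $\widehat{\y}$, where $\y\in\RR^{2N}$, $N=2^{J-1}$, satisfies \eqref{eq:nc}.
\State $\y^{(0)}\gets(\widehat{y}_0)$
\For{$j$ from $0$ to $J-1$}
 \State Find the first $L\in\{1,2,4,\dotsc\}$ that is admissible for $S\jj$.\label{line:search}
 \State $(w_r)_{r=0}^{L-1}\gets\F_L^{-1}\left(\widehat{y}_{N/2^j+2Np/L}\right)_{p=0}^{L-1}$
 \State Compute $d_a$ for all $a\in S\jj$ by \eqref{eq:solve}.
 \State Apply \eqref{eq:update} for $k\in S\jj$ and store the nonzero results as $\y\jjj$.
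\EndFor
\Ensure $\y=\y^{(J)}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:fft}
Let $N=2^{J-1}$, let $\x\in\RR^N$ have a one-block support of unknown length $m<N$, and assume that its reflected extension $\y$ satisfies \eqref{eq:nc}. Then Algorithm~\ref{alg:fft} returns $\y$, reads at most $4m\log_2\frac{2N}{m}$ entries of $\widehat{\y}$, and performs $\OO\left(m\log(2m)\log\frac{2N}{m}\right)$ operations.
\end{thm}

\begin{proof}
We have $y^{(0)}_0=\sum_ly_l=\widehat{y}_0$. Suppose that $\y\jj$ has been computed correctly. By Lemma~\ref{lem:support}, line~\ref{line:search} stops at a value $L_j\leq\min\{2^j,M\}$, where $m\leq M<2m$ and $M\leq N$. By Theorem~\ref{thm:step}, $\y\jjj$ is then correct as well. The number of samples is at most
\[
 1+\sum_{j=0}^{J-1}L_j\leq1+\sum_{j=0}^{J-1}\min\{2^j,M\}=M+M\log_2\frac{2N}{M}\leq4m\log_2\frac{2N}{m}.
\]
Line~\ref{line:search} tests $1+\log_2L_j$ values of $L$. Each test counts the at most $2L_j$ elements of $S\jj$ in an array of length $L\leq L_j$, at a cost of $\OO(L_j)$. Together with Theorem~\ref{thm:step}, level $j$ therefore takes $\OO(L_j\log(2L_j))=\OO(L_j\log(2m))$ operations. Summing over $j$ as above gives the runtime.
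\end{proof}

\subsection{The Sparse Fast DCT}

\begin{thm}\label{thm:dct}
Let $N=2^{J-1}$, let $\x\in\RR^N$ have a one-block support of unknown length $m<N$, and assume that its reflected extension $\y$ satisfies \eqref{eq:nc}. Then $\x$ can be computed deterministically from at most $4m\log_2\frac{2N}{m}$ entries of $\cxx$ in $\OO\left(m\log(2m)\log\frac{2N}{m}\right)$ operations.
\end{thm}

\begin{proof}
Run Algorithm~\ref{alg:fft}, computing each requested entry of $\widehat{\y}$ by Lemma~\ref{lem:dct}. Of the at most $2m$ nonzero entries of $\y$, return those with index below $N$. The bounds follow from Theorem~\ref{thm:fft}.
\end{proof}

Zeros inside the block need no separate treatment, as the next example illustrates.

\begin{ex}
Let $N=32$, $x_1=x_9=1$ and $x_l=0$ otherwise, so that $m=9$. Then
\[
 S^{(3)}=\{1,6\},\quad S^{(4)}=\{1,6,9,14\},\quad S^{(5)}=\{1,9,22,30\},\quad S^{(6)}=\{1,9,54,62\}.
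\]
For $j=3$ the algorithm takes $L=1$ and reads the single sample $\widehat{y}_4=d_1\omega_{16}+d_6\omega_{16}^6$, which is $0$. Hence $d_1=d_6=0$, and both nonzero entries of $\y^{(3)}$ split in half. For $j=4$ and $j=5$ it takes $L=2$.

In the arXiv version of \cite{BP1}, the detection rules of Section 5.2 classify this $\y^{(3)}$ as two separated blocks of length one. From then on the algorithm there only shifts the blocks, so it misses the splitting, although $\x$ satisfies the hypotheses. Theorems~\ref{thm:fft} and \ref{thm:dct} cover such vectors too.
\end{ex}

\begin{rem}
Like the theorems they reprove, Theorems~\ref{thm:fft} and \ref{thm:dct} concern exact data. The denominator in \eqref{eq:solve} can be small, and we make no claim about robustness to noise, which is studied experimentally in \cite{BP1} for the algorithm given there.
\end{rem}

\end{document}
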